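# A Short Proof of the Meta-Greedy Guarantee for Submodular Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the submodular meta-learning problem of Adibi, Mokhtari and Hassani, in which one set is shared by all tasks and each task adds a few elements of its own. Their main theorem states that the better of two greedy orders is $0.53$-optimal. We give a short, self-contained proof with the constant $17/32=0.53125$. Beyond the textbook analysis of greedy, the proof consists of two upper bounds on the optimum, which we add with weights $15$ and $2$. The key step is to compare one greedy phase with the union of two feasible choices. We also give a short proof of a stronger form of their guarantee for the randomized order.

## 1 Introduction

A system that serves many users often cannot afford to optimize from scratch for each of them. Submodular meta-learning [1] therefore selects $l$ elements in advance for everyone and leaves $k-l$ elements to be selected for each task. There are two natural greedy ways to train such a system: choose the shared elements first, or choose the personal elements first. Each is $1/2$-optimal. The main theorem of [1] says that `Meta-Greedy`, which tries both, is $0.53$-optimal.

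The proof in [1] uses an exchange argument for each order, then several chains of inequalities that couple the orders, and finally a minimax program in four quantities whose value is asserted without derivation. Our goal is a proof that can be checked by hand in a few minutes.

The idea is as follows. If a second phase gains a lot, the usual proof of the factor $1/2$ has slack. If both second phases gain little, the optimum cannot be much larger than the value of a first phase. Each statement takes one line.

**Contributions.**

- We prove that `Meta-Greedy` is $17/32$-optimal. The proof needs no exchange sequences and no auxiliary optimization problem, and it uses no result of [1].
- We close a small numerical gap. The final program in [1] has a feasible point of value $0.5264\ldots$, so it does not certify the stated constant $0.53$ (Remark 1). Our proof does.
- We prove that `Randomized meta-Greedy` is $(1-1/e-1/\sqrt{\min\{l,k-l\}})$-optimal in expectation. This implies the second theorem of [1] and replaces its tail estimates by one variance bound.

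### 1.1 Related work

**Submodular Meta-Learning.** The problem and the algorithms are due to Adibi, Mokhtari and Hassani [1]. So is the plan of using the first phase of one order as a competitor for the second phase of the other. We know of no other proof that `Meta-Greedy` has a guarantee near $0.53$. Tang and Yuan [2] study an adaptive version of the problem and prove the factor $1/2$ for the shared-first order.

**Submodular Maximization.** Proposition 1 below is the classical greedy analysis of Nemhauser, Wolsey and Fisher [3, 4]; see also [5] for competitors that exceed the budget. We prove it in full. Working with (task, element) pairs is a standard device from submodular welfare maximization. The closest argument to ours outside [1] is that of Buchbinder, Feldman, Filmus and Garg [6, Lemmas 3.5 and 3.6], who beat $1/2$ for random-order greedy by finding two feasible sets whose union has large value. We use a union in the same spirit, but feed it directly into the classical exponential bound.

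## 2 Problem Statement: Shared and Personal Moves

**Setup.** Let $V$ be a finite nonempty set, let $f_1,\dots,f_m:2^V\to\mathbb R_+$ be monotone and submodular, and let $1\le l<k$ be integers. The training problem is

$$
\mathrm{OPT}=\max_{|S_{\rm tr}|\le l}\ \sum_{i=1}^m\ \max_{|S_i|\le k-l} f_i(S_{\rm tr}\cup S_i).
$$

As in the proofs of [1], all values are sums over the tasks rather than averages.

**One set function.** We record a solution as the set of pairs $(i,v)$ with $v\in S_{\rm tr}\cup S_i$. For $S\subseteq[m]\times V$, define

$$
F(S)=\sum_{i=1}^m f_i(\{v:(i,v)\in S\}),\qquad F(T\mid S)=F(S\cup T)-F(S).
$$

Each summand is nonnegative, monotone and submodular in $S$, and hence so is $F$. In particular,

$$
F(T\mid S')\le F(T\mid S)\ \text{ for } S\subseteq S',\qquad F(T\cup T'\mid S)\le F(T\mid S)+F(T'\mid S). \tag{1}
$$

**Moves and blocks.** Solutions are built from two types of moves.

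- A *shared move* is a set $[m]\times\{v\}$. This type has budget $l$.
- A *personal move* is a set $\{(1,v_1),\dots,(m,v_m)\}$. This type has budget $k-l$.

A *block* of a type with budget $r$ is a union of at most $r$ moves of that type. By monotonicity, some optimal solution has every $S_i$ nonempty. We may therefore fix a shared block $X$ and a personal block $Y$ such that

$$
F(X\cup Y)=\mathrm{OPT}.
$$

## 3 Algorithms and Their Guarantees

A *greedy move* of a given type is a move of that type with the largest marginal gain with respect to the current set. Ties are broken arbitrarily. A greedy shared move adds to $S_{\rm tr}$ an element of largest total gain. Since $F$ is a sum over tasks, a greedy personal move adds to each $S_i$ an element of largest gain for $f_i$. These are exactly the two updates used in [1].

### 3.1 Deterministic Algorithms

A *phase* makes as many consecutive greedy moves of one type as the budget of that type allows. Algorithms 1–3 of [1] then read as follows.

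> **Algorithm 1.** Run a shared phase from $\emptyset$, reaching $A$. Then run a personal phase from $A$, reaching $A^+$.
>
> **Algorithm 2.** Run a personal phase from $\emptyset$, reaching $B$. Then run a shared phase from $B$, reaching $B^+$.
>
> **Algorithm 3 (`Meta-Greedy`).** Return the better of $A^+$ and $B^+$.

**Theoretical guarantees.** We need only the following classical property of a phase, which holds for both types.

**Proposition 1.** *Suppose that a phase leads from $Z$ to $Z^+$ and gains $g=F(Z^+)-F(Z)$. If $T$ is a union of $j\ge1$ blocks of the same type as the phase, then*

$$
\text{(a)}\quad F(T\mid Z^+)\le jg,\qquad\qquad \text{(b)}\quad F(T\mid Z)\le \frac{g}{1-e^{-1/j}}.
$$

The case $j=2$ is what couples the two orders. Both $B$ and $Y$ are personal blocks, so the second phase of Algorithm 1 can be compared with all of $B\cup Y$. Once $B$ is present, the second phase of Algorithm 2 bounds what $X$ can still add. This yields the main theorem of [1, Theorem 3.1], with a slightly larger constant. All proofs are given in the supplementary material below.

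**Theorem 3.1.** *For all nonnegative monotone submodular $f_1,\dots,f_m$, the output of `Meta-Greedy` satisfies*

$$
\sum_{i=1}^m f_i(S_{\rm tr}\cup S_i)=\max\{F(A^+),F(B^+)\}\ \ge\ \frac{17}{32}\,\mathrm{OPT}\ \ge\ 0.53\,\mathrm{OPT}.
$$

If one allows $l=0$ or $l=k$, there is only one phase, and Proposition 1(b) gives the factor $1-1/e$.

**Remark 1.** Let $\kappa=1-1/e$ and scale so that $\mathrm{OPT}=1$. Write $\beta,\gamma,\theta_1,\theta_2$ for the values of $A,B,A^+,B^+$. The final program in [1] encodes the inequalities

$$
\theta_1\ge\beta,\qquad \theta_1\ge\beta+\kappa(1-2\beta),\qquad \theta_1\ge\beta+\kappa(1-\gamma)-2(\theta_2-\gamma),
$$

together with their images under $(\beta,\theta_1)\leftrightarrow(\gamma,\theta_2)$. All six hold at

$$
\beta=\gamma=\tfrac25,\qquad \theta_1=\theta_2=\tfrac{2+\kappa}{5}=0.5264\ldots,
$$

so they do not imply $0.53$. In effect, the third inequality pays for two blocks separately, with coefficient $2/\kappa\approx3.16$. Paying for their union costs only $1/(1-e^{-1/2})\approx2.54$.

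### 3.2 Randomized Algorithm

The randomized algorithm of [1] interleaves the two types of moves.

> **Algorithm 4 (`Randomized meta-Greedy`).** Start from $\emptyset$. While neither budget is used up, make a greedy shared move with probability $l/k$, and a greedy personal move otherwise. Then spend the remaining budget greedily.

As observed in [1], each random round closes at least a $1/k$ fraction of the gap to $\mathrm{OPT}$ in expectation. We show that the additional loss is controlled by the expected number of rounds left when the first budget runs out.

**Theorem 3.2.** *Let $b=\max\{1/l,\,1/(k-l)\}$. For all nonnegative monotone submodular $f_1,\dots,f_m$, the output of Algorithm 4 satisfies*

$$
\mathbb E\Big[\sum_{i=1}^m f_i(S_{\rm tr}\cup S_i)\Big]\ge\Big(1-\frac1e-\sqrt b\Big)\mathrm{OPT}.
$$

**Remark 2.** This implies [1, Theorem 3.2], where the factor is $1-b-e^{c-1}$ with $c=3\sqrt{b\log(1/b)}$. For $b\in\{1,1/2\}$ that factor is negative. Otherwise $b\le1/3$, so $c\ge3\sqrt b$ and $e^{c-1}\ge(1+c)/e\ge 1/e+\sqrt b$.

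## Broader Impact

This work changes no algorithm. It makes the guarantees of existing methods easier to verify and to teach.

---

# Supplementary Material

## 4 Proof of Proposition 1

Let $r$ be the budget, and let $Z=Z_0\subseteq\dots\subseteq Z_r=Z^+$ be the sets visited by the phase. The set $T$ is a union of at most $jr$ moves, none of which gains more than the greedy move. Hence (1) gives

$$
F(T\mid Z_{t-1})\le jr\,\big(F(Z_t)-F(Z_{t-1})\big),\qquad t=1,\dots,r. \tag{2}
$$

The left side is at least $F(T\mid Z^+)$, so averaging over $t$ proves (a).

For (b), put $d_t=F(Z\cup T)-F(Z_t)$. By monotonicity the left side of (2) is at least $d_{t-1}$, and the right side equals $jr(d_{t-1}-d_t)$. Thus $d_t\le(1-\frac1{jr})d_{t-1}$. Since $d_0=F(T\mid Z)\ge0$, we obtain $d_0-g=d_r\le e^{-1/j}d_0$, which is (b). ∎

## 5 Proof of Theorem 3.1

Since $e>2.7182>(61/37)^2>19/7$, the coefficients in Proposition 1(b) for $j=1,2$ satisfy

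$$
\frac1{1-e^{-1}}\le\frac{19}{12},\qquad \frac1{1-e^{-1/2}}\le\frac{61}{24}.
$$

We may assume $F(A)\le F(B)$. Otherwise, interchange $(A,A^+,X)$ with $(B,B^+,Y)$ below, which is allowed because Proposition 1 holds for both types. Put

$$
\theta=\max\{F(A^+),F(B^+)\},\qquad \delta=\theta-F(A)\ge0 .
$$

The phase ending at $A$ gains at most $F(A)=\theta-\delta$. The phases starting at $A$ and at $B$ each gain at most $\delta$.

First, we have $\mathrm{OPT}\le F(A\cup X\cup Y)$. Use (1), then apply part (a) to the phase ending at $A$ and part (b) to the phase starting at $A$, both with $j=1$:

$$
\mathrm{OPT}\le F(A)+F(X\mid A)+F(Y\mid A)\le 2(\theta-\delta)+\frac{19}{12}\delta=2\theta-\frac5{12}\delta. \tag{3}
$$

Second, we have $\mathrm{OPT}\le F(A\cup B\cup Y\cup X)$, and (1) gives $F(X\mid A\cup B\cup Y)\le F(X\mid B)$. Apply part (b) with $j=2$ to the phase starting at $A$, and with $j=1$ to the phase starting at $B$:

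$$
\mathrm{OPT}\le F(A)+F(B\cup Y\mid A)+F(X\mid B)\le(\theta-\delta)+\frac{61}{24}\delta+\frac{19}{12}\delta=\theta+\frac{25}{8}\delta. \tag{4}
$$

Adding $15$ times (3) to $2$ times (4) cancels $\delta$ and gives $17\,\mathrm{OPT}\le32\,\theta$. ∎

## 6 Proof of Theorem 3.2

Let $p=l/k$ and $s=\min\{l,k-l\}=1/b$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ variables, where $\xi_t=1$ calls for a shared move in round $t$. Let $\tau<k$ be the first round by which $l$ shared moves or $k-l$ personal moves have been made. Write $Z_t$ for the solution after $\min\{t,\tau\}$ rounds, and put $D_t=\mathrm{OPT}-F(Z_t)\le\mathrm{OPT}$. The output contains $Z_k$, so it suffices to bound $\mathbb E[D_k]$.

Condition on $\xi_1,\dots,\xi_t$. If $t<\tau$, let $g$ and $g'$ be the gains of the greedy shared and personal moves at $Z_t$. By monotonicity and (1),

$$
D_t\le F(X\mid Z_t)+F(Y\mid Z_t)\le lg+(k-l)g'=k\,\mathbb E[D_t-D_{t+1}\mid \xi_1,\dots,\xi_t].
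$$

If $t\ge\tau$, then $D_{t+1}=D_t\le(1-1/k)D_t+\mathrm{OPT}/k$. Together, the two cases give

$$
\mathbb E[D_{t+1}]\le\Big(1-\frac1k\Big)\mathbb E[D_t]+\frac{\mathrm{OPT}}k\,\Pr(\tau\le t).
$$

Iterating, and using $\sum_{t=0}^{k-1}\Pr(\tau\le t)=\mathbb E[k-\tau]$, we obtain

$$
\mathbb E[D_k]\le\Big(\frac1e+\frac{\mathbb E[k-\tau]}k\Big)\mathrm{OPT}. \tag{5}
$$

Now let $M=\sum_{t=1}^k(\xi_t-p)\mathbf 1\{t\le\tau\}$. The event $\{t\le\tau\}$ depends only on $\xi_1,\dots,\xi_{t-1}$, so the summands have mean zero and are uncorrelated. Therefore $\mathbb E[M^2]\le kp(1-p)\le s$.

If the shared budget runs out first, then $M=l-p\tau=p(k-\tau)$. Otherwise, $M=\tau-(k-l)-p\tau=-(1-p)(k-\tau)$. In both cases $|M|\ge s(k-\tau)/k$, and so

$$
\frac{\mathbb E[k-\tau]}k\le\frac{\mathbb E|M|}{s}\le\frac{\sqrt{\mathbb E[M^2]}}{s}\le\frac1{\sqrt s}=\sqrt b .
$$

Substituting this into (5) proves the theorem. ∎
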